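\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{{\it OPT}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\ap}{\mathrm{ap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\esigma}{\hat{\sigma}}

\title{Explicit RR Sets: Deterministic Influence Maximization\\
for Weighted Cascades in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct, deterministically and in quasi-polynomial time, a replacement for the random reverse-reachable (RR) sets used in influence maximization. It estimates the influence spread of all seed sets simultaneously. The construction applies to the weighted cascade model on every graph, and more generally to every independent cascade network whose branching approximation has polynomially bounded expected generation sizes. It yields a deterministic $(1-1/e)$-approximation in quasi-polynomial time, and the same ratio in expectation in polynomial time with polylogarithmically many random bits.
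\end{abstract}

\section{Introduction}

The IMM algorithm of Tang et al.~\cite{tang15} draws random RR sets and then selects seeds that cover many of them. Chen~\cite{chen18} found that its analysis applies a bound for samples of fixed length to a sample whose length is a stopping time. He repaired the algorithm in two ways, by regenerating the sample or by paying for a union bound. Both repairs control the chance that the sample misrepresents the network.

In this paper we ask whether a representative collection can be computed without any sampling. Such a collection has no stopping time and no failure probability. If it is accurate for all seed sets, it can also be reused by any procedure that queries influence spread, however adaptively.

We construct one in quasi-polynomial time for a class of independent cascade networks. The class contains the weighted cascade model, which is the standard benchmark of the field and the model evaluated in~\cite{chen18}, with no restriction on degrees, cycles, treewidth or diffusion time. The result concerns complexity: we make no claim that the construction competes with IMM in practice.

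\subsection{Background and Related Work}

Kempe et al.~\cite{kempe03} posed the problem of choosing $k$ seeds in an $n$-vertex network to maximize the influence spread $\sigma$, the expected number of activated vertices. Their $(1-1/e-\varepsilon)$-approximation estimates $\sigma$ by simulation, and computing $\sigma$ exactly is \#P-hard~\cite{cww10}. Borgs et al.~\cite{borgs14} introduced reverse influence sampling (RIS), which underlies IMM and the recent algorithms that run in nearly linear time for every budget~\cite{seddighin26,zhang26}. Feng et al.~\cite{feng26} approximate even very small activation probabilities with small relative error. All of these approximation algorithms are randomized.

The published deterministic methods are mostly heuristics without a worst-case ratio~\cite{cww10,irie}, or algorithms for special graphs such as arborescences~\cite{liu26} and graphs of bounded pathwidth or treewidth~\cite{nakamura26,pozar26}. Deterministic DNF counting~\cite{lv96,gmr13} also gives quasi-polynomial time when only paths of logarithmic length matter. This is the case, for example, when the incoming probabilities at each vertex sum to at most $0.99$.

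In the weighted cascade model they sum to $1$. Paths of polynomial length then matter, and there can be exponentially many candidate paths. Multiplying all probabilities by $0.99$ does not help, since on a directed path it lowers the best single-seed spread from $n$ to $O(1)$. To our knowledge, no deterministic quasi-polynomial algorithm was known in this model for approximating the spread or for attaining the greedy ratio.

Our main new ingredient is a way to simulate a reverse search by logarithmically many rounds of independent branching (Section~\ref{sec:rounds}). The other tools are borrowed. Comparing a cascade with a branching process is classical. We use Braverman's theorem on bounded independence~\cite{braverman10}, and we replace random bits one portion at a time in the manner of Ajtai and Wigderson~\cite{aw85}. Our forest sampler combines heavy paths~\cite{st83} with L\'evy's midpoint method, as is familiar from parallel sampling~\cite{ahss21} and circuit depth reduction~\cite{vsbr83}. The rounding in Section~\ref{sec:fewbits} is the convex rounding of~\cite{dughmi11,dry11}.

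\section{Description of the Results}

\subsection{Brief Review of RR Sets}

An independent cascade network has vertices $V=\{1,\dots,n\}$, $n\ge2$, and a matrix $P=(p_{uv})$ of rational edge probabilities, with $p_{uv}=0$ for non-edges. In the random live-edge graph $\omega$, each edge $(u,v)$ is live independently with probability $p_{uv}$.

Throughout the paper, walks follow edges {\em backward}. A {\em step} from $v$ to $u$ uses the edge $(u,v)$, and a walk $\gamma=(\gamma_0,\dots,\gamma_t)$ has weight $w(\gamma)=\prod_{i=1}^t p_{\gamma_i\gamma_{i-1}}$. Walks may repeat vertices and may have length $0$. We consider only walks of positive weight.

The RR set of $v$ consists of the endpoints of live walks from $v$. Let $\ap(S,v)$ be the probability that it meets $S$. This is the probability that the seed set $S$ activates $v$, so $\sigma(S)=\sum_v\ap(S,v)$. For $1\le k\le n$, let $\OPT=\max_{|S|=k}\sigma(S)\ge k$.

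For a multiset $\cR$ of vertex sets, let $\esigma(S)$ be $n$ times the fraction of its members that meet $S$. The NodeSelection procedure of IMM is the greedy algorithm for $\esigma$, and it has ratio $\rho_k=1-(1-1/k)^k$~\cite{nwf78}. Since $(1-1/k)^k\le e^{-1-1/(2k)}\le 1/e-1/(11k)$, we have
\begin{equation}\label{eq:slack}
\rho_k\cdot\OPT\ge(1-1/e)\cdot\OPT+1/11 .
\end{equation}

\subsection{Summary of the Results}

Our bounds depend on the parameter
\[
K=\sup_{t\ge0}\ \one^{\top}P^t\one\ \ge n .
\]
Here $\one^{\top}P^t\one$ is the total weight of the walks of length $t$. It is the expected size of generation $t$ if a reverse search starts at every vertex and treats every visit to a vertex as a new one.

If $P$ has operator norm at most $1$ on some $\ell_q$, $1\le q\le\infty$, then H\"older's inequality gives $K=n$. This covers the following networks.
\begin{itemize}
\item The incoming probabilities at every vertex sum to at most $1$. An example is the weighted cascade model, where $p_{uv}$ is the reciprocal of the in-degree of $v$.
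\item The outgoing probabilities at every vertex sum to at most $1$.
\item $P$ is symmetric with largest eigenvalue at most $1$. These are the undirected networks at or below the spectral epidemic threshold~\cite{dgm08}.
\end{itemize}

Below we assume $K<\infty$. The algorithms need not be given $K$. ``Polynomial time'' means polynomial in the input length and in $K$, and also in $1/\eta$ when an accuracy $\eta$ is given. All hidden constants are absolute.

\begin{theorem}\label{thm:gen}
Given a network and a rational $\eta\in(0,1/2)$, there are a length $d=\log^{O(1)}(K/\eta)$ and a map $\Gen:V\times\{0,1\}^d\to2^V$, computable in deterministic polynomial time, such that for {\bf all} $v\in V$ and {\bf all} $S\subseteq V$,
\[
\Bigl|\Pr_{y\in\{0,1\}^d}\{\Gen(v,y)\cap S\ne\emptyset\}-\ap(S,v)\Bigr|\le\eta .
\]
\end{theorem}

Listing all outputs of $\Gen$ replaces the Sampling procedure of IMM.

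\begin{theorem}\label{thm:det}
Given $\varepsilon\in(0,1)$, one can deterministically construct a collection $\cR$ with
\[
|\esigma(S)-\sigma(S)|\le\varepsilon\le\varepsilon\,\sigma(S)
\qquad\text{for all nonempty }S\subseteq V .
\]
The running time is $\exp(\log^{O(1)}(K/\varepsilon))$ times a polynomial in the input length. For $\varepsilon=1/22$ and every budget $k$, NodeSelection on $\cR$ returns a $(1-1/e)$-approximate solution.
\end{theorem}

\begin{theorem}\label{thm:bits}
There is a polynomial-time algorithm that uses $\log^{O(1)}K$ random bits in total and returns a set $S$ of at most $k$ seeds with $\E[\sigma(S)]\ge(1-1/e)\cdot\OPT$.
\end{theorem}

Two-layer networks have $K\le n^2$ and encode maximum coverage. By~\cite{feige98}, the constant $1-1/e$ in Theorem~\ref{thm:det} therefore cannot be improved for the whole class of networks with polynomial $K$, unless NP has quasi-polynomial algorithms.

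\subsection{Treatment of Partial Searches}\label{sec:states}

We first multiply all edge probabilities by $1-\eta/(2n^2)$. The old and new live-edge graphs can be coupled to differ with probability at most $\eta/2$. It thus suffices to prove Theorem~\ref{thm:gen} with error $\eta/2$ for the new network, and until the end of that proof all notation refers to the new network. The total weight of its walks is
\[
\Lambda=\sum_{t\ge0}\one^\top P^t\one=\one^\top(I-P)^{-1}\one,
\qquad n\le\Lambda\le 2n^2K/\eta ,
\]
which we can compute by solving a linear system.

A {\em state} of a reverse search is a pair $(B,F)$ of disjoint vertex sets. The vertices in $B$ have been explored, and $F$ is the frontier. We always write $W=B\cup F$, and likewise $W'=B'\cup F'$. The {\em completion} $R(B,F,\omega)$ is the smallest superset of $W$ that is closed under live steps out of vertices not in $B$. In particular, $R(\emptyset,\{v\},\omega)$ is the RR set of $v$.

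For $U\subseteq V$, let $h_U(v)$ be the total weight of the walks of positive length that start at $v$ and afterward avoid $U$. We track two quantities:
\[
\Phi_S(B,F)=\Pr_\omega\{R(B,F,\omega)\cap S\ne\emptyset\},
\qquad
M(B,F)=\sum_{v\in F}h_W(v)\le\Lambda .
\]
The completion differs from $W$ only if some step from $F$ to $V\setminus W$ is live. A union bound therefore gives
\begin{equation}\label{eq:done}
0\le\Phi_S(B,F)-\I\{W\cap S\ne\emptyset\}\le M(B,F).
\end{equation}

\section{Construction of the RR Sets}

We proceed in two steps. The first defines a random update of the state, called a round, which in expectation preserves every $\Phi_S$ and at least halves $M$. The second carries out a round with few random bits.

\subsection{Step 1: Regenerating Only the Disputed Branches}\label{sec:rounds}

Fix a state $(B,F)$. A {\em node} is a walk that starts in $F$ and afterward avoids $W$. Its {\em label} is its last vertex, and its ancestors are its proper prefixes. The walks of length $0$ are the roots. Every other node has its own independent coin, which succeeds with the probability of its last step.

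A node is {\em present} if all coins on it and on its ancestors succeed, so node $z$ is present with probability $w(z)$. The present nodes form a forest of expected size at most $\Lambda$, which is thus finite almost surely. We order it in depth-first preorder, taking roots and siblings by increasing label.

A vertex may label many nodes of the forest, whereas a reverse search explores it only once. We call a present node
\begin{itemize}
\item {\em repeated} if an earlier present node has the same label;
\item {\em reached} if none of its ancestors is repeated;
\item {\em clean} if it is reached and not repeated.
\end{itemize}
All roots are clean, and clean nodes have distinct labels. A {\em round} draws the forest and moves to the state $(B',F')$ given by
\[
B'=B\cup\{\text{labels of clean nodes}\},\quad
W'=W\cup\{\text{labels of reached nodes}\},\quad
F'=W'\setminus B' .
\]
If $F=\emptyset$, the round changes nothing.

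Note that a node counts as repeated even when the earlier copy of its label lies in a discarded branch. A true search would ignore such copies, but that makes each decision depend on a chain of earlier decisions. Our cruder rule can be evaluated in constant depth. Its cost is that some discovered vertices remain unexplored. These form $F'$, and the next round regenerates their branches.

The set of coins that we keep depends on the sample, so we must rule out the kind of bias identified in~\cite{chen18}.

\begin{lemma}\label{lem:exact}
For every state and every $S$, we have $\E[\Phi_S(B',F')]=\Phi_S(B,F)$.
\end{lemma}

\begin{proof}
Draw $\omega$ independently of the forest, and modify it to $\omega^*$ as follows. For each clean node with label $v$ and each $u\notin W$, make the step from $v$ to $u$ live exactly when that node has a present child labeled $u$.

We first show that $\omega^*$ is distributed as $\omega$. For each $v\notin B$, fix a possible value $C_v$ of the set of vertices outside $W$ to which $v$ has a live step, and let $\pi_v>0$ be its probability. Put $g_v(C)=\I\{C=C_v\}/\pi_v$. Generate the forest in preorder, drawing the children of each node when it is visited. Whether a node is clean is known {\em before} its children are drawn. Start a product at $1$, and at each clean node multiply it by $g_v(C)$, where $v$ is the node's label and $C$ is the set of its children's labels. This product is a martingale. It is bounded because each $v$ contributes at most once, so its final value has mean $1$. The factors for the remaining $v\notin B$, evaluated on $\omega$, are conditionally independent with mean $1$. Hence $\omega^*$ takes all the values $C_v$ with probability $\prod_v\pi_v$. Its other coordinates are copied from $\omega$ and are independent of these.

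Next we show that $R^*=R(B,F,\omega^*)$ equals $R'=R(B',F',\omega)$. Following the ancestors of a reached node shows that $R^*\supseteq W'$. Since $\omega^*$ and $\omega$ agree on steps out of $V\setminus B'$, it follows that $R^*\supseteq R'$. Conversely, every $\omega^*$-live step out of $B'\setminus B$ ends in $W'$. Thus $R'$ contains $W$ and is closed under $\omega^*$-live steps out of $V\setminus B$, which gives $R'\supseteq R^*$. The lemma follows by taking the probability that this common set meets $S$.
\end{proof}

A single discarded branch can interrupt many others, so it is not evident that few rounds suffice. The next lemma is the key to the construction. Its idea is that every vertex of $F'$ labels at least two nodes of the forest, but starts only one new branch.

\begin{lemma}\label{lem:halve}
For every state, we have $\E[M(B',F')]\le M(B,F)/2$.
\end{lemma}

\begin{proof}
Let $\xi$ denote all the coins, and write $F'(\xi)$ and $W'(\xi)$ for the resulting sets. Fix a walk $\gamma=(\gamma_0,\dots,\gamma_t)$ counted by $M(B,F)$. For $0\le j<t$, let $z_j$ be the node $(\gamma_0,\dots,\gamma_j)$, and let $\xi^j$ be $\xi$ with the coins of $z_1,\dots,z_j$ forced to succeed. Thus $\xi^j$ has the law of $\xi$ conditioned on $z_j$ being present. Define the event
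\[
\cE_j(\gamma)=\bigl\{\gamma_j\in F'(\xi^j)\ \text{ and }\
\gamma_{j+1},\dots,\gamma_t\notin W'(\xi^j)\bigr\}.
\]

We claim that these events are pairwise disjoint. Suppose that $\cE_i(\gamma)$ holds and that $i<j$. The forest of $\xi^j$ is the forest of $\xi^i$ together with some proper descendants of $z_i$. The node $z_i$ is not clean under $\xi^i$, because its label is in $F'(\xi^i)$. Repeated nodes stay repeated when nodes are added, so $z_i$ is not clean under $\xi^j$ either. Hence no added node is reached. Every node reached under $\xi^j$ is therefore present under $\xi^i$, and has no repeated ancestor there. This proves
\[
W'(\xi^j)\subseteq W'(\xi^i).
\]
The event $\cE_i(\gamma)$ says that $\gamma_j\notin W'(\xi^i)$. So $\gamma_j\notin F'(\xi^j)$, and $\cE_j(\gamma)$ fails, as claimed.

A pair $(\gamma,j)$ is the same as a node $z$ together with a walk $\beta$ of positive length that starts at the label $v_z$ of $z$ and afterward avoids $W$. All terms below are nonnegative, so
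\begin{align*}
M(B,F)
&\ge\sum_\gamma w(\gamma)\sum_j\Pr\{\cE_j(\gamma)\}
&&\text{\{disjointness\}}\\
&=\sum_{z,\beta}w(\beta)\Pr\{z\text{ present},\ v_z\in F',\
\beta_i\notin W'\text{ for all }i\ge1\}
&&\text{\{$\Pr\{z\text{ present}\}=w(z)$\}}\\
&=\E\Bigl[\sum_{v\in F'}\#\{\text{present nodes labeled }v\}\cdot h_{W'}(v)\Bigr].
\end{align*}
Each $v\in F'$ labels a reached node that is not clean. That node is repeated, so at least two present nodes are labeled $v$. The last expression is thus at least $2\,\E[M(B',F')]$.
\end{proof}

\subsection{Step 2: Running a Round with Few Random Bits}

Circuits below have NOT gates and AND and OR gates of unbounded fan-in.

\begin{fact}[Braverman~\cite{braverman10}]\label{fact:br}
Fix a depth $c$. For $A\ge2$ and $\delta\in(0,1/2)$, there is $t=(\log(A/\delta))^{O(c^2)}$ such that replacing uniform input bits by any $t$-wise independent uniform bits changes the acceptance probability of every circuit of depth $c$ and size $A$ by at most $\delta$.
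\end{fact}

One can compute $m$ bits that are $t$-wise independent from $O(t\log m)$ random bits in polynomial time~\cite{abi86}. We cannot apply the fact directly to the coins of the forest, since exponentially many nodes could be present. We generate the forest in a different order.

A {\em recursive sampler} has a finite set of {\em items} and a finite set of {\em tasks}, one of which is initial. Each task has a list of outcomes with positive rational probabilities summing to $1$. An outcome outputs some items and creates some tasks. A run starts with the initial task at level $1$. The tasks at each level draw their outcomes independently, and the tasks they create form the next level. The result is the set of all items output.

We require that no task occur twice in any run. The {\em depth} of the sampler is the largest number of levels in a run. Its {\em size} is the total number of items, tasks and (task, outcome) pairs.

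\begin{lemma}\label{lem:sampler}
Consider a recursive sampler of depth $D$ and size at most $A$. Fix a constant $c$, and let $\delta\in(0,1/2)$. From $D\log^{O(1)}(A/\delta)$ random bits one can compute a run, in time polynomial in the sampler's description, $A$ and $1/\delta$, with the following property. Every circuit of depth $c$ and size $A$ on the indicators of the output items has acceptance probability within $\delta$ of its value on a truly random run.
\end{lemma}

\begin{proof}
Let $b=\lceil\log_2(2A/\delta)\rceil$. For each task, map the $b$-bit words to its outcomes so that each outcome's probability is matched within $2^{-b}$. This changes the law of a run by at most $A2^{-b}\le\delta/2$ in total variation. A run is now determined by $D$ independent tables, each holding one word per task, where a task at level $j$ reads its word from table $j$.

Fix all tables except table $j$, in any way. The tasks at level $j$ and the items output before level $j$ are then fixed. The items output by a level-$j$ task and all its descendants depend only on that task's own word. Hence the indicator of each item is a constant or a DNF with at most $A2^b$ terms in the bits of table $j$. Substituting these into the given circuit gives a circuit of constant depth and of size polynomial in $A/\delta$.

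By Fact~\ref{fact:br} and $D\le A$, generating table $j$ from $\log^{O(1)}(A/\delta)$ bits changes the acceptance probability by at most $\delta/(2D)$. This holds for every fixing of the other tables. We can therefore replace the tables one at a time, using independent bits for each.
\end{proof}

To encode a forest with at most $N$ nodes, number its nodes in preorder. Represent a node by the item $(u,a,b)$, where $u$ is its label and its subtree occupies positions $a,\dots,b$.

\begin{lemma}\label{lem:forest}
For every state with $F\ne\emptyset$ and every integer $N\ge2\Lambda$, the forest of a round, conditioned on having at most $N$ nodes, is generated exactly by a recursive sampler of depth $O(\log^2N)$ and size $N^{O(1)}$. The sampler can be constructed in time polynomial in $N$ and the input length.
\end{lemma}

The sampler splits the forest into $O(\log N)$ generations of heavy paths, and draws each path by repeatedly choosing midpoints. The appendix gives the full proof.

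\begin{lemma}\label{lem:round}
Let $\delta\in(0,1/2)$. Given any state $(B,F)$ and $\log^{O(1)}(\Lambda/\delta)$ random bits, one can compute a state $(B',F')$, in time polynomial in the input length and $\Lambda/\delta$, such that
\begin{align}
|\E[\Phi_S(B',F')]-\Phi_S(B,F)|&\le3\delta\qquad\text{for all }S\subseteq V,\label{eq:phi}\\
\E[M(B',F')]&\le M(B,F)/2+2\delta\Lambda .\label{eq:mass}
\end{align}
\end{lemma}

\begin{proof}
Assume $F\ne\emptyset$, as otherwise we keep the state. Let $N=\lceil\Lambda/\delta\rceil$. Apply Lemma~\ref{lem:sampler} to the sampler of Lemma~\ref{lem:forest}, with a constant $c$ and a bound $A=N^{O(1)}$ large enough for the circuits below. Compute $(B',F')$ from the resulting forest as in a true round.

By Markov's inequality, conditioning on at most $N$ nodes changes the law of the true forest by at most $\delta$ in total variation. Thus any event about $(B',F')$ that is decided by a circuit of depth $c$ and size $A$ on the items has probability within $2\delta$ of its probability in a true round.

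Write $X_{u,a,b}$ for the indicator of an item. The item is a repeated node exactly when
\[
Y_{u,a,b}=X_{u,a,b}\wedge\bigvee_{a'<a,\ b'}X_{u,a',b'}
\]
holds. It is a reached node exactly when
\[
X_{u,a,b}\wedge\bigwedge_{u',\ a'<a\le b'}\neg Y_{u',a',b'}
\]
holds, and it is clean when in addition $Y_{u,a,b}$ fails. Membership of a vertex in $B'$, $W'$ or $F'$ is therefore decided in constant depth and size $N^{O(1)}$.

The quantity $M(B',F')$ is the sum, over walks $\gamma$ of positive length, of $w(\gamma)$ times the indicator that $\gamma$ starts in $F'$ and afterward avoids $W'$. Each indicator is a conjunction of at most $n+1$ membership conditions, and the weights sum to at most $\Lambda$. Together with Lemma~\ref{lem:halve}, this proves~\eqref{eq:mass}.

For~\eqref{eq:phi}, fix $S$ and a live-edge graph $\omega$. The completion $R(B',F',\omega)$ meets $S$ exactly when
\begin{equation}\label{eq:test}
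\bigvee_{\beta}\Bigl((\beta_0\in W')\wedge\bigwedge_{0\le i<t}(\beta_i\notin B')\Bigr),
\end{equation}
where $\beta=(\beta_0,\dots,\beta_t)$ ranges over the $\omega$-live simple paths with $t\ge0$ and $\beta_t\in S$. A simple path is live with probability equal to its weight, so the expected number of live simple paths is at most $\Lambda$. With probability at least $1-\delta$ over $\omega$, there are at most $N$ of them. In that case~\eqref{eq:test} is a circuit of constant depth and size $N^{O(1)}$, and its probability changes by at most $2\delta$. Averaging over $\omega$ and applying Lemma~\ref{lem:exact} proves~\eqref{eq:phi}.
\end{proof}

The set $S$ and the graph $\omega$ occur only in the analysis of this procedure. This is why one collection serves all seed sets without a union bound.

\subsection{Combining the Two Steps}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Set $r=\lceil\log_2(8\Lambda/\eta)\rceil$ and $\delta=\eta/(24r\Lambda)$. To compute $\Gen(v,y)$, start from $(B_0,F_0)=(\emptyset,\{v\})$. Apply Lemma~\ref{lem:round} $r$ times, each time with a separate block of $y$, and output $W_r=B_r\cup F_r$. The bounds on $d$ and on the running time follow from $\Lambda\le2n^2K/\eta$ and $n\le K$.

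Lemma~\ref{lem:round} holds for every state, so it applies conditionally on the earlier blocks. Iterating~\eqref{eq:phi} and~\eqref{eq:mass} gives
\[
|\E[\Phi_S(B_r,F_r)]-\ap(S,v)|\le3r\delta,
\qquad
\E[M(B_r,F_r)]\le2^{-r}\Lambda+4\delta\Lambda .
\]
By~\eqref{eq:done},
\[
|\Pr\{W_r\cap S\ne\emptyset\}-\ap(S,v)|
\le3r\delta+2^{-r}\Lambda+4\delta\Lambda
\le\frac\eta8+\frac\eta8+\frac\eta6<\frac\eta2 .
\]
The change of probabilities in Section~\ref{sec:states} accounts for the other $\eta/2$.
\end{proof}

From now on, notation refers to the original network again.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Take $\eta=\varepsilon/n$, and let $\cR$ list $\Gen(v,y)$ for all $n2^d$ pairs $(v,y)$. Summing Theorem~\ref{thm:gen} over $v$ gives $|\esigma(S)-\sigma(S)|\le\varepsilon$, and $\sigma(S)\ge1$ for nonempty $S$. The output $S$ of NodeSelection satisfies
\[
\sigma(S)\ge\esigma(S)-\varepsilon\ge\rho_k(\OPT-\varepsilon)-\varepsilon
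\ge\rho_k\cdot\OPT-2\varepsilon .
\]
For $\varepsilon=1/22$, the claim follows from~\eqref{eq:slack}.
\end{proof}

\subsection{Polynomial Time with Few Random Bits}\label{sec:fewbits}

To obtain polynomial time, we use only polynomially many strings $y$, chosen pairwise independently. Such a sample is likely to be accurate for a fixed seed set, but this does not cover the sets that greedy selects after seeing the sample. We avoid this dependence by solving a strongly concave program, whose analysis needs accuracy at only one fixed point.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $\alpha=1/55$ and take $\Gen$ with $\eta=\alpha/n$. Let $\esigma$ refer to the full list of its outputs, so that $|\esigma-\sigma|\le\alpha$. For a probability vector $x$ on $V$, write $x(R)=\sum_{u\in R}x_u$, and define
\[
f_y(x)=\sum_{v\in V}\Bigl(1-\bigl(1-x(\Gen(v,y))\bigr)^k\Bigr),
\qquad f(x)=\E_y[f_y(x)] .
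\]
On the simplex, each $f_y$ is concave, and its gradient has Euclidean norm at most $L=n^3$. The value $f(x)$ is the expectation of $\esigma$ on the set formed by $k$ independent draws from $x$. Taking $x$ uniform on an optimal seed set shows that $\max f\ge\rho_k(\OPT-\alpha)$. Let $x^*$ maximize $f(x)-\alpha\|x\|^2$ on the simplex. Since $\|x\|\le1$ there,
\[
f(x^*)\ge\rho_k\cdot\OPT-2\alpha .
\]

Draw $\theta=(L/\alpha)^4$ pairwise independent uniform strings $y_1,\dots,y_\theta$, using $O(d+\log\theta)$ bits. Let $\bar f$ be the average of the $f_{y_i}$, and let $\bar x$ maximize $\bar f(x)-\alpha\|x\|^2$ on the simplex. Then
\begin{align*}
2\alpha\|\bar x-x^*\|^2
&\le\langle\nabla\bar f(\bar x)-\nabla f(x^*),\ \bar x-x^*\rangle
&&\text{\{optimality of $\bar x$ and $x^*$\}}\\
&\le\langle\nabla\bar f(x^*)-\nabla f(x^*),\ \bar x-x^*\rangle .
&&\text{\{concavity of $\bar f$\}}
\end{align*}
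The point $x^*$ does not depend on the sample, so pairwise independence gives $\E\|\nabla\bar f(x^*)-\nabla f(x^*)\|^2\le L^2/\theta$. Hence $\E\|\bar x-x^*\|\le L/(2\alpha\sqrt\theta)=\alpha/(2L)$.

By deterministic convex optimization, we compute in polynomial time a probability vector $x$ within distance $\alpha/(2L)$ of $\bar x$, with dyadic coordinates of $O(\log n)$ bits. It satisfies $\E[f(x)]\ge f(x^*)-\alpha$.

Finally, form $S$ from $k$ draws from $x$, each determined by a word of $O(\log n)$ bits. For a fixed set $R$, the event $S\cap R\ne\emptyset$ is a DNF of polynomial size in these words. We generate the words from $\log^{O(1)}n$ fresh bits by Fact~\ref{fact:br}, with error $\alpha/n$. Then $\E[\esigma(S)\mid x]\ge f(x)-\alpha$. Altogether,
\[
\E[\sigma(S)]\ge\E[f(x)]-2\alpha\ge\rho_k\cdot\OPT-5\alpha ,
\]
and~\eqref{eq:slack} completes the proof.
\end{proof}

\section{Conclusion}

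For the weighted cascade model, and whenever $K$ is polynomial in $n$, the sampling phase of RIS can be replaced by an explicit collection of quasi-polynomial size. NodeSelection then attains the ratio $1-1/e$ with certainty. The main reason is that a reverse search can be simulated by logarithmically many rounds of independent branching, each followed by a constant-depth rule for discarding repeated vertices.

We have not obtained deterministic polynomial time. Our bounds also give nothing useful for general supercritical networks, where $K$ can be exponential or infinite. We leave both questions open.

\appendix
\section*{Appendix}

\section{Detailed Proof of Lemma~\ref{lem:forest}}

We first describe a sequential sampler in which every part of the forest knows its size and position in advance. We then rearrange its choices to reduce the depth.

\begin{proof}
{\bf Conditioning on sizes.}
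Give the roots a virtual parent with label $0$, which is not counted as a node. A node labeled $v$ has a child labeled $u$ with probability $\mu(v,u)$, independently over $u$, where
\[
\mu(0,u)=\I\{u\in F\},\qquad
\mu(v,u)=p_{uv}\,\I\{u\notin W\}\quad(v\in V).
\]
For $0\le v,i\le n$, a {\em list of type $(v,i)$} is the random ordered forest of subtrees hanging from a node labeled $v$, restricted to the children with labels greater than $i$. The whole forest is a list of type $(0,0)$.

The first root of a list of type $(v,i)$ exists and has label $u>i$ with probability
\[
q(v,i,u)=\mu(v,u)\prod_{i<u'<u}(1-\mu(v,u')).
\]
Given this event, the subtrees below that root and the remaining trees are independent lists of types $(u,0)$ and $(v,u)$. Let $Z(v,i,s)$ be the probability that a list of type $(v,i)$ has exactly $s$ nodes. Then $Z(v,i,0)=\prod_{u>i}(1-\mu(v,u))$, and for $s\ge1$,
\begin{equation}\label{eq:Z}
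Z(v,i,s)=\sum_{u>i}\sum_{m=0}^{s-1}q(v,i,u)\,Z(u,0,m)\,Z(v,u,s-1-m).
\end{equation}
We compute these numbers for all $s\le N$ in increasing order of $s$. Each concerns the child coins of at most $N+1$ nodes, so its bit length is polynomial in $N$ and the input length.

A {\em slot} is a tuple $(v,i,a,s)$ with $1\le a\le a+s-1\le N$ and $Z(v,i,s)>0$. It stands for a list of type $(v,i)$ that is conditioned to have $s$ nodes and occupies positions $a,\dots,a+s-1$. To {\em expand} the slot, draw $(u,m)$ with probability proportional to its term in~\eqref{eq:Z}. We call the slot together with $(u,m)$ a {\em record}. The record determines the item $(u,a,a+m)$ and the child slots
\[
(u,0,a+1,m)\qquad\text{and}\qquad(v,u,a+1+m,s-1-m),
\]
where a child of size $0$ is omitted.

Draw $s\in\{1,\dots,N\}$ with probability proportional to $Z(0,0,s)$. This is possible because $N\ge2\Lambda$. Then expand $(0,0,1,s)$ and, recursively and independently, all child slots. By the decomposition above, this generates exactly the forest conditioned on having at most $N$ nodes. Every position of the forest is the first position of exactly one record.

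\medskip\noindent{\bf Heavy paths.}
For each record that has child slots, designate a largest one as {\em heavy}, breaking ties by a fixed rule. The other child, if there is one, is {\em light}, and it has at most half the size of its parent.

Define a Markov chain on the slots, the records and an absorbing state $\bot$. A slot moves to the record obtained by expanding it. A record moves to the record obtained by expanding its heavy child, or to $\bot$ if it has no child. Let $H$ be the transition matrix, and let $T$ be the least power of two exceeding $N$. The sizes of successive records strictly decrease, so a chain started at a slot is at $\bot$ at time $T$.

Filling a slot completely is equivalent to running this chain from it, and then independently filling the light slots of all the records visited.

\medskip\noindent{\bf Midpoints.}
Apart from the initial task, the tasks are the tuples $(x,x',t,t+2j)$ such that $[t,t+2j]$ is a dyadic subinterval of $[0,T]$, $j\ge1$, $x\ne\bot$, and $H^{2j}(x,x')>0$. Such a task samples the chain strictly between times $t$ and $t+2j$, given that it is at $x$ and $x'$ at these times. It draws the state $z$ at time $t+j$ with probability
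\[
H^j(x,z)\,H^j(z,x')\,/\,H^{2j}(x,x'),
\]
and then acts as follows.
\begin{itemize}
\item It creates the tasks $(x,z,t,t+j)$ and $(z,x',t+j,t+2j)$, omitting any whose interval has length $1$ or whose first state is $\bot$.
\item If $z$ is a record, it outputs the item of $z$. If this record has a light slot $\ell$, it also creates the task $(\ell,\bot,0,T)$.
\end{itemize}
The initial task draws $s$ as above and creates $((0,0,1,s),\bot,0,T)$.

By the Markov property, the two halves of a chain are independent given its endpoints and its midpoint. Each chain therefore has the correct law. The light slots are filled independently given the chain, so the forest has the correct law as well.

Within one chain, different tasks have different intervals. Different chains of a run share no slot and no record, because their first positions differ. Hence no task occurs twice.

A chain takes at most $\log_2T$ levels. Since light slots halve the size, at most $1+\log_2N$ chains are nested in one another. The depth is thus $O(\log^2N)$.

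Finally, $n\le N$, so there are $N^{O(1)}$ states, tasks and outcomes. The entries of $H$ are rationals of polynomial bit length, and so are the entries of its powers up to $T\le2N$. All outcome probabilities can therefore be computed exactly in polynomial time.
\end{proof}

\end{document}
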